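# Recruiting an Informed Deceptive Attacker in Repeated Security Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Defenders in security games learn from attack records, which a clever attacker can corrupt by adding attacks of its own. Existing countermeasures try to undo the corruption. We show that in a repeated game the defender can instead make the manipulator work for it, and then needs no behavior model. We assume that the defender commits to a policy and knows the payoffs and the manipulator's attack budget. The manipulator is patient, rational, free to abstain, and informed about the other attackers, who may respond to the current coverage in any way. Foiled attacks do not pay, and no attack benefits both sides.

We obtain four results for a horizon $H$ and a finite menu $S$ of defense strategies. First, if the number of non-deceptive attacks per round is fixed and known, regret against the best strategy in $S$ under truthful play is $O(\log|S|+1/\gamma)$. Here $\gamma$ is the range over which the defender can move the manipulator's utility. Second, even if that number is hidden, regret against the best full-information policy over $S$ is $\tilde O(\log|S|+H^{2/3}/\gamma)$. Third, the exponent $2/3$ is optimal. Finally, there are games with $T$ targets in which our regret is $O(T\log(TH))$, whereas every policy facing a truthful attacker has linear regret for exponentially many rounds.

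## 1 Introduction

Fitting a behavior model to past attacks and patrolling against that model is standard practice in security games [19,20]. Its weak point is that those who produce the data have a stake in what is learned. In the *partial behavior deception* model [17], a crowd of boundedly rational attackers shares the targets with one rational deceiver, whose attacks look like theirs. Butler, Nguyen and Sinha [3] proposed a countermeasure that inverts the deceiver's optimization, brackets the crowd's Quantal Response (QR) parameter, and plays maximin. Their method presumes that the crowd follows QR and that the deceiver expects a naive learner. They leave open how to face a deceiver that anticipates the countermeasure, and they mention the repeated game as an extension.

In this work, we study that repeated game. The obvious goal is to recover what could have been learned from clean data, but this goal turns out to be too modest. The deceiver knows how the crowd behaves and does not care how the crowd fares. If the defender fixes the deceiver's total earnings and adds a tiny share of its own utility, the deceiver will choose the defender's strategy for it. The difficulty is that there is no money to pay with, and the deceiver's earnings must be measured from the very data it manipulates.

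Throughout, the defender commits to a policy and knows the payoffs and the deceiver's budget. The deceiver may abstain and does not discount the future, and foiled attacks do not pay. Unless stated otherwise, the deceiver knows the crowd's behavior and no attack benefits both sides.

As our *first contribution*, we give a policy, `AMeS`, for crowds that make a known number of attacks per round. The benchmark is the best strategy in a finite menu $S$, chosen with full knowledge of the crowd and played against a truthful attacker. The regret is at most $2\lceil\log_2|S|\rceil+10/\gamma$ at every horizon, where $\gamma$ is the defender's leverage over the deceiver (Theorem 1). Nothing is assumed about which targets the crowd attacks.

As our *second contribution*, and main result, we let the number of crowd attacks be hidden too, and we raise the benchmark to the most that any policy over $S$ can achieve, even one that knows the crowd and sees who made each attack. One policy has regret $O(\log|S|+H^{2/3}\log^{1/3}H/\gamma)$ for every crowd (Theorem 2). We extend this to partly informed deceivers. We also extend it to all games in which successful attacks do not benefit the defender, provided the defender can show its patrols to the deceiver.

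As our *third contribution*, we prove that the exponent $2/3$ is optimal for this benchmark, already with three targets and one unknown parameter (Theorem 4). Thus an arbitrary crowd costs the same power of $H$ as a one-parameter crowd.

*Finally*, we show that an informed deceiver can be worth far more than clean data. There are games and Lipschitz crowds for which `AMeS` has regret $O(T\log(TH))$, while every policy facing a truthful attacker has regret at least $H/4$ up to a horizon exponential in $T$ (Theorem 5).

## 2 Related Work

**Deception in Security Games** The attack model we use is from [17], and the closest defense is [3]. Nguyen and Sinha [16] compute multi-step manipulations of a learning defender. Gan et al. [9] use commitment to a policy against an attacker that lies about its payoffs. To our knowledge, no earlier policy has sublinear regret against a patient partial deceiver.

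**Learning Against Strategic Opponents** Regret bounds for security games usually assume myopic attackers [2] or discounting ones [10]. Corruption-robust bandit algorithms [15] pay for the total corruption, which here may be linear in the horizon. Ananthakrishnan et al. [1] show that an uninformed player can fail to reach its Stackelberg value in every pure equilibrium of a repeated game. Our setting differs in that the defender commits and the hidden information does not enter the deceiver's payoff.

**Repeated Commitment and Contracts** With complete information and observed actions, the value of commitment in a repeated game is given by a linear program [7,22]. We use that program as our benchmark. We also follow [7] in scheduling the follower's worse outcomes first and rewarding it at the end.

Several other ingredients come from economics:

- An agent with state-independent preferences will share information if its utility is held constant [5,12].
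- Quotas achieve this over time [8,13].
- A linear share can be paid through a running account [6].
- Hidden actions can be policed by statistical review [18].

What is new here is that the agent's earnings are hidden in noise whose law is itself the agent's secret. Our audit measures them without knowing that law, and our lower bound shows that its cost is unavoidable.

## 3 Preliminaries

### 3.1 Stackelberg Security Games (SSGs)

There are $T$ targets and $K$ resources, with $1\le K<T$. A defense strategy is a coverage vector in $X=\{x\in[0,1]^T:\sum_i x_i\le K\}$. An attack on target $i$ gives the defender and the attacker
$$U_i^d(x_i)=x_iR_i^d+(1-x_i)P_i^d,\qquad U_i^a(x_i)=x_iP_i^a+(1-x_i)R_i^a .$$
All payoffs lie in $[-1,1]$, with $P_i^d<R_i^d$ and $P_i^a<R_i^a$. Not attacking is worth $0$ to both players. We always assume that foiled attacks do not pay and that some successful attack does: $P_i^a\le0$ for all $i$, and $\max_iR_i^a>0$.

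**Definition 1.** *A game is* opposed *if $U_i^a(x_i)>0$ implies $U_i^d(x_i)\le0$.*

Zero-sum games are opposed. So are all games with $R_i^d\le 0$ for every $i$, in which the defender prefers no attack even to a foiled one.

### 3.2 Repeated Partial Behavior Deception Model

Write $|\cdot|$ for the $\ell_1$ norm. The game lasts $H\ge2$ rounds, and round $t$ proceeds as follows.

1. The defender publicly chooses $x_t\in X$.
2. The *crowd* makes attacks $n_t\in\mathbb Z_+^T$ with $|n_t|\le N$. The vector $n_t$ is drawn from a distribution $Q(x_t)$ with mean $\mu(x_t)$, independently of the past given $x_t$.
3. The *deceiver* sees $n_t$, as in [3,17], and adds $a_t\in\mathcal A=\{a\in\mathbb Z_+^T:|a|\le B\}$. Its budget $B\ge 1$ is an integer, written $fN$ in [3].
4. The defender observes only $z_t=n_t+a_t$.

The defender knows the payoffs, $N$, $B$ and $H$. The map $Q$ is arbitrary and unknown to it. A crowd has *fixed volume* if $|n_t|=N$ always. It is *$\Lambda$-Lipschitz* if $|\mu(x)-\mu(x')|\le\Lambda N\|x-x'\|_\infty$ for all $x,x'$.

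We normalize by $C=N+B$ and set
$$d(x,z)=\frac1C\sum_i z_iU_i^d(x_i),\qquad g(x,z)=\frac1C\sum_i z_iU_i^a(x_i).$$
In round $t$ the defender receives $d(x_t,z_t)$ and the deceiver earns $g(x_t,a_t)$. Both lie in $[-1,1]$.

Let $v(x)=\max_{a\in\mathcal A}g(x,a)$, and call a maximizer a *truthful reply* to $x$. Let $\underline v=\min_Xv\ge0$, attained at $\underline x$. The defender's *leverage* is
$$\gamma=v(0)-\underline v .$$
It is positive, because uniform coverage lowers every $U_i^a$. For example, if all $R_i^a=1$ and $P_i^a=0$, then $\gamma=(B/C)(K/T)$.

### 3.3 Policy Commitment Approach

The defender commits to a randomized *policy* that maps past observations to strategies. The deceiver knows the policy and, until Section 4.4, knows $Q$. For a strategy $\sigma$ of the deceiver, let $G(\sigma)$ and $D(\sigma)$ be the expected total utilities of the deceiver and the defender.

We call $\sigma$ a *$\Delta$-best response* if $G(\sigma)\ge\sup_{\sigma'}G(\sigma')-\Delta$, and a *best response* if $\Delta=0$. Our guarantees hold for every such $\sigma$, so no tie-breaking rule is needed. Unlike in the cognitive hierarchy of [3], the deceiver responds to the policy that is actually used.

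## 4 Eliciting Non-Deceptive Attacker Behavior

### 4.1 Characterizing the Defender's Attainable Utility

For $S\subseteq X$ we use two benchmarks:
$$\mathrm{OPT}_S(\mu)=\sup\{d(x,\mu(x)+a):x\in S,\ a\text{ a truthful reply to }x\},$$
$$\mathrm{VAL}_S(\mu)=\sup\{\mathbb E_\nu\, d(x,\mu(x)+a):\ \mathbb E_\nu\, g(x,a)\ge\underline v\}. \tag{1}$$
In (1), $\nu$ ranges over finitely supported distributions on $S\times\mathcal A$. We drop the subscript when $S=X$. Clearly $\mathrm{OPT}_S\le\mathrm{VAL}_S$.

The first benchmark is what the defender would get if it knew the crowd and nobody tried to deceive it. The second bounds every policy, as in [7,22].

**Proposition 1.** *If a policy uses only strategies in $S$, then $D(\sigma)\le H\cdot\mathrm{VAL}_S(\mu)$ for every best response $\sigma$. This holds even if the defender knows $Q$ and observes every $a_t$.*

Proofs are deferred to the appendix. A *menu* is a finite set $S\subseteq X$ that contains $0$. A *balanced plan* consists of two pairs $(x^1,a^1),(x^2,a^2)\in S\times\mathcal A$ with weights $p$ and $1-p$. Writing $g_k=g(x^k,a^k)$, we require
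$$g_1\le\underline v\le g_2,\qquad pg_1+(1-p)g_2=\underline v .$$

**Lemma 1.** *In an opposed game, for every menu $S$ and every $\mu$, a balanced plan attains $\mathrm{VAL}_S(\mu)$.*

So the deceiver's utility at the optimum is the same for every crowd, and it has no reason to misrepresent the crowd. It can also communicate through its attacks at no cost.

**Lemma 2.** *There are $x^\circ\in X$, a target $i^\circ$, and two truthful replies to $x^\circ$ whose numbers of attacks on $i^\circ$ differ by one.*

In a round played at $x^\circ$, the deceiver can therefore choose the parity of $z_{t,i^\circ}$ while earning the maximum $v(x^\circ)$.

### 4.2 AMeS: Recruiting the Deceptive Attacker

We first treat fixed-volume crowds, for which the defender can count the deceiver's attacks but cannot locate them. `AMeS` (**A**nnounce, **Me**ter, **S**ettle) takes a menu $S$ and a *share* $\alpha\in[1/H,1]$. Let
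$$\ell=\lceil\log_2|S|\rceil,\qquad F=\lceil(2+2\alpha H)/\gamma\rceil,\qquad L=H-\ell-F .$$
If $L\le 0$, the policy is arbitrary. Otherwise it has three stages.

- **Announce** ($\ell$ rounds). Play $x^\circ$. Decode the parities of $z_{t,i^\circ}$ into $x\in S$, using a fixed surjection from $\{0,1\}^\ell$.
- **Meter** ($L$ rounds, numbered from 1). Play $x$ and track
$$M_t=\sum_{s\le t}\big[(|z_s|-N)\,v(x)/B-\underline v\big].$$
If $M_t>0$, the deceiver has *defaulted*, and the defender plays $\underline x$ for the rest of the game.
- **Settle** ($F$ rounds, if there was no default). Let $\Pi$ be the defender's total utility in the $L$ metered rounds, and set the bonus $\beta=1-M_L+\alpha(\Pi+H)$. With probability $\min\{1,\beta/(F\gamma)\}$ play $0$ in all $F$ rounds. Otherwise play $\underline x$ in all of them.

The meter holds the deceiver's earnings to $\underline v$ per round, whichever strategy it announces. The settlement refunds unused quota and adds the share. The deceiver's only remaining interest is then the defender's utility.

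**Theorem 1 (Fixed Volume).** *In an opposed game, for every fixed-volume crowd and every $\Delta$-best response $\sigma$ to* `AMeS`,
$$D(\sigma)\ \ge\ H\cdot\mathrm{OPT}_S(\mu)-2\lceil\log_2|S|\rceil-\frac{6+4\alpha H}{\gamma}-\frac\Delta\alpha .$$
*For $\alpha=1/H$ and $\Delta=0$, the regret is at most $2\lceil\log_2|S|\rceil+10/\gamma$.*

### 4.3 Audits for the Hidden-Attack Challenge

If the crowd's volume is unknown, the deceiver's attacks cannot be counted. Moreover, reaching $\mathrm{VAL}_S$ may require the deceiver to attack targets it does not prefer, so counting would not suffice anyway. We must estimate the crowd's part of $g(x,z)$, and the deceiver gains if that estimate is too high.

We use pairs of rounds at the same strategy. The deceiver is asked to abstain in the first round and to spend its whole budget in the second. Any departure from this shrinks the difference between the two volumes. We can therefore charge for it without knowing the crowd's volume.

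*Audited* `AMeS` uses
$$m=\lceil6(H^2\ln H)^{1/3}\rceil,\quad \ell=\lceil\log_2(H|S|^2)\rceil,\quad F=\lceil(17m+2\alpha H)/\gamma\rceil,$$
and $L=H-\ell-4m-F$. If $L<2m$, the policy is arbitrary. Otherwise it has four stages.

- **Announce** ($\ell$ rounds). As before, decode $x^1,x^2\in S$ and an integer $L_1\in[m,L-m]$. Put $L_2=L-L_1$.
- **Audit** ($4m$ rounds). For $k=1,2$, play $x^k$ for $m$ pairs of rounds. Write $(z',z'')$ for the observations in a pair, and let $\hat c_k$ be the average over these pairs of
$$g(x^k,z')-\frac2C\big(B+|z'|-|z''|\big). \tag{2}$$
- **Meter** ($L$ rounds). Play $x^1$ for $L_1$ rounds and then $x^2$ for $L_2$ rounds. With $k(s)$ the index scheduled for round $s$, track
$$M_t=\sum_{s\le t}\big[g(x^{k(s)},z_s)-\hat c_{k(s)}-\underline v\big].$$
The deceiver defaults if $M_t>4m$, with the same consequence as before.
- **Settle** ($F$ rounds, if there was no default). With $b_k=(B/C)\max_iU_i^a(x_i^k)$, run the same lottery with
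$$\beta=11m-M_L-m(b_1+b_2)+\alpha(\Pi+H).$$

The deceiver learns the audit's error before the metered rounds, and might wish to default when that error is against it. The term $11m$ deters this, so the error cancels in expectation.

**Theorem 2 (Model-Free Optimal Defense).** *In an opposed game, for every crowd and every $\Delta$-best response $\sigma$ to audited* `AMeS`,
$$D(\sigma)\ \ge\ H\cdot\mathrm{VAL}_S(\mu)-O\!\left(\log|S|+\frac{H^{2/3}\log^{1/3}H+\alpha H}{\gamma}\right)-\frac\Delta\alpha ,$$
*where the implied constant is absolute.*

For Lipschitz crowds, a single menu competes with all of $X$.

**Corollary 1.** *In an opposed game there is a menu, depending only on the game and $H$, with the following property. For $\alpha=1/H$, every $\Lambda$-Lipschitz crowd and every best response:*

1. *if the crowd has fixed volume,* `AMeS` *has regret $O(T\log(TH)+\Lambda+1/\gamma)$ against $H\cdot\mathrm{OPT}(\mu)$;*
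2. *audited* `AMeS` *has regret $O(T\log(TH)+\Lambda+H^{2/3}\log^{1/3}H/\gamma)$ against $H\cdot\mathrm{VAL}(\mu)$.*

*Any crowd of $N$ QR attackers whose parameters are at most $\lambda$ in absolute value is $4\lambda$-Lipschitz.*

### 4.4 Relaxing the Assumptions

**Imprecise payoffs.** Suppose the deceiver's true utilities differ from the assumed ones by at most $\eta\le1$ per attack. Its true best response is then a $2\eta H$-best response in the assumed game. Taking $\alpha=\max\{1/H,\sqrt{\eta\gamma}\}$ adds $O(H\sqrt{\eta/\gamma})$ to either regret bound, measured against the benchmarks of the assumed game.

**A partly informed deceiver.** The defender inherits whatever the deceiver knows.

**Corollary 2.** *Let $Q$ be random, and let the deceiver observe only a signal $\omega$ before round 1. Suppose it plays a $\Delta$-best response in expectation under the true joint law of $(Q,\omega)$. Then Theorems 1 and 2 hold in expectation, with benchmarks $\mathbb E\,\mathrm{OPT}_S(\mu_\omega)$ and $\mathbb E\,\mathrm{VAL}_S(\mu_\omega)$, where $\mu_\omega=\mathbb E[\mu\mid\omega]$.*

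The defender does not need to know the joint law. Suppose, for instance, that $\omega$ contains the uncorrupted training data of [3]. Up to the stated regret, our policy then matches *every* rule that learns a strategy in $S$ from those data and deploys it against a truthful attacker.

**Games that are not opposed.** Following work on signaling in SSGs [21], suppose the defender can show its realized allocation to the deceiver but not to the crowd.

**Theorem 3 (Disclosure).** *Suppose $P_i^d\le0$ for all $i$. If audited* `AMeS` *discloses the realized allocation in the metered rounds before any default, and evaluates $g$ and $d$ at that allocation, then the bound of Theorem 2 holds whether or not the game is opposed.*

## 5 Lower Bounds on Defender Regret

Theorem 2 spends about $H^{2/3}$ rounds on audits. No policy avoids a loss of that order.

**Theorem 4 (Optimality of the Exponent).** *There are an opposed game with $T=3$, $K=N=B=1$ and $\gamma=1/4$, and a one-parameter family of fixed-volume crowds that ignore the coverage, with the following property. For every $H\ge35^3$ and every policy, some crowd in the family has*
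$$D(\sigma)\le H\cdot\mathrm{VAL}(\mu)-H^{2/3}/2450$$
*for every best response $\sigma$.*

In this game the optimal plan asks the deceiver to attack a target it does not prefer. In such rounds it can perfectly imitate a slightly different crowd, and profit from doing so. Only costly rounds can expose the imitation. The resulting trade-off resembles that of partial monitoring [4].

Our last result compares the deceiver with an attacker that makes a truthful reply in every round. It uses the usual hidden-bump construction from continuum-armed bandits [14].

**Theorem 5 (Clean Data Can Be Exponentially Worse).** *For every $K$ there are an opposed game with $T=2K+1$, $N=B=1$ and $\gamma=1/4$, and a family of $4$-Lipschitz fixed-volume crowds, with the following property. If $H\le2^K/7$ and the attacker is truthful, every policy has regret at least $H/4$ against $H\cdot\mathrm{OPT}(\mu)$ for some crowd in the family. This holds even if the defender sees who made each attack.*

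On the same instances, Corollary 1 gives regret $O(T\log(TH))$ against a best-responding deceiver.

## 6 Conclusion

In repeated opposed games, an informed and rational manipulator can take the place of a behavior model. A defender that meters its earnings and pays it a small share approaches the best full-information policy, with the optimal exponent, whatever the crowd does.

The results rely on commitment, a known attack budget, and a crowd that responds only to the current coverage. They give no guarantee if the deceiver is absent or far from rational, and they do not apply to the one-shot game. Combining our policy with a conventional learner as a safeguard is a natural next step.

## Appendix

### Proof of Proposition 1

Truthful replies earn at least $\underline v$ per round, so $G(\sigma)\ge H\underline v$. Given the past and $x_t$, the mean of $n_t$ is $\mu(x_t)$. Hence $(G(\sigma),D(\sigma))/H$ is the mean of a random point of the bounded planar set
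$$\{(g(x,a),\,d(x,\mu(x)+a)):x\in S,\ a\in\mathcal A\}.$$
Such a mean lies in the convex hull of the set. It is therefore produced by a feasible $\nu$ in (1). ∎

### Proof of Lemma 1

For a menu, (1) is a finite linear program. It is feasible because $0\in S$. Let $\nu$ be optimal.

Obtain $\nu^-$ from $\nu$ by deleting all of the deceiver's attacks on targets with positive attacker utility. Since the game is opposed, this does not lower the objective. Also $\mathbb E_{\nu^-}g\le0\le\underline v$. So some mixture of $\nu$ and $\nu^-$ is optimal and has $\mathbb Eg=\underline v$.

We may therefore impose equality in (1). The program then has two equality constraints, counting normalization, so it has an optimal basic solution supported on at most two pairs. Order them by $g$, repeating the pair if there is only one. ∎

### Proof of Lemma 2

Let $i^\circ$ maximize $R_i^a$, and let $u=\max\{0,\max_{j\ne i^\circ}R_j^a\}$. Since $P^a_{i^\circ}\le u\le R^a_{i^\circ}$, we can cover $i^\circ$ alone so that its attacker utility is $u$. Call this strategy $x^\circ$.

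One truthful reply puts $B$ attacks on $i^\circ$. Another puts $B-1$ attacks there and uses the last unit on another target of utility $u$, or leaves it unused if $u=0$. ∎

### Proof of Theorem 1

In this proof and the next, $\Pi$ includes the metered rounds that follow a default, and $\bar\Pi(\sigma)=\mathbb E\,\Pi$. Note that $0\le\Pi+H\le2H$.

We replace the deceiver's earnings in the settlement by their conditional expectation before the lottery. This is at most $F\underline v+\beta$, with equality if $0\le\beta\le F\gamma$ and the deceiver replies truthfully.

If $L\le0$, the regret is at most $2H\le2\ell+2F$, which is within the claimed bound. Assume $L\ge1$, and put $c=\ell v(x^\circ)+(L+F)\underline v+1$.

**Lemma 3.** *For every fixed-volume crowd, the following hold.*

*(a) Every $\sigma$ satisfies $G(\sigma)\le c+\alpha(\bar\Pi(\sigma)+H)$.*

*(b) For $x\in S$ and a truthful reply $a$ to $x$, there is a strategy $\sigma^*$, not depending on the crowd, that gives equality in (a) and has $\bar\Pi(\sigma^*)\ge L\,d(x,\mu(x)+a)$.*

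*Proof.* (a) One attack at $x$ earns at most $v(x)/B$. So the first $t$ metered rounds earn at most $M_t+t\underline v$, up to and including a default. Without default, total earnings are at most
$$\ell v(x^\circ)+M_L+L\underline v+F\underline v+\beta=c+\alpha(\Pi+H).$$
With default in round $\tau$, the earlier metered rounds earn at most $(\tau-1)\underline v$. Round $\tau$ earns at most $1$, and each later round at most $\underline v$. The total is at most $c$.

(b) The deceiver announces $x$ using Lemma 2. In metered round $t$, it plays $a$ if $M_{t-1}+v(x)-\underline v\le0$ and abstains otherwise. It replies truthfully in the settlement.

Its metered earnings equal the amounts charged, and $M_t\le0$ throughout. Playing $a$ does not decrease the meter, and abstaining leaves $M_t>-v(x)\ge-1$. Hence $1\le\beta\le2+2\alpha H\le F\gamma$, and the no-default bound in (a) is an equality.

If the rule ever prescribes abstention, then $v(x)>0$. All attacks in $a$ then have positive attacker utility, so $d(x,a)\le0$. Thus abstention never hurts the defender, which proves the bound on $\bar\Pi(\sigma^*)$. ∎

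Choose $(x,a)$ attaining $\mathrm{OPT}_S$. For a $\Delta$-best response $\sigma$, Lemma 3 gives $\bar\Pi(\sigma)\ge\bar\Pi(\sigma^*)-\Delta/\alpha$. Each of the other $H-L$ rounds is worth at least $-1$, so
$$D(\sigma)\ge H\cdot\mathrm{OPT}_S-2(\ell+F)-\Delta/\alpha .$$
Finally, $2F\le(6+4\alpha H)/\gamma$ because $\gamma\le1$. ∎

### Proof of Theorem 2

If $L<2m$, the regret is at most $2H\le2(\ell+6m+F)$, which is within the claimed bound. Assume $L\ge2m$, so that $m\le H/6$. Put
$$c=\ell v(x^\circ)+(L+F)\underline v+11m\le3H .$$

Condition on the history at the end of the announcement. Draw in advance the crowd's attacks for the audit rounds and for all $L$ metered rounds as scheduled. After a default, the game uses fresh draws instead. Let $c_k^\circ$ be the average, over the $m$ pairs at $x^k$, of
$$g(x^k,n')-\frac2C\big(|n'|-|n''|\big).$$
Its mean is $c_k=g(x^k,\mu(x^k))$. For $0\le t\le L$, define
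$$Z_t=\sum_{s\le t}\big[c^\circ_{k(s)}-g(x^{k(s)},n_s)\big].$$
These variables depend only on the advance draws. We have $\mathbb EZ_L=0$ and $|Z_t|\le4H$.

**Lemma 4.** *The event $\mathcal E=\{\max_t|Z_t|\le m\}$ fails with probability at most $6H^{-3}$.*

*Proof.* We use the maximal form of Hoeffding's inequality [11]. For $n$ independent variables, each confined to an interval of length $w$, some centered partial sum exceeds $y$ in absolute value with probability at most $2\exp(-2y^2/(nw^2))$.

The terms of $c_k^\circ$ lie in $[-3,3]$. For each $k$, therefore,
$$\Pr\big[|c_k^\circ-c_k|>m/(2H)\big]\le2e^{-m^3/(72H^2)}\le2H^{-3}.$$
The partial sums of $c_{k(s)}-g(x^{k(s)},n_s)$ exceed $m/2$ in absolute value with probability at most $2e^{-m^2/(8H)}\le2H^{-3}$. Outside these three events, $|Z_t|\le m$ for all $t$. ∎

**Lemma 5.** *For every crowd and every $\sigma$, we have $G(\sigma)\le c+\alpha(\bar\Pi(\sigma)+H)+O(H^{-2})$.*

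*Proof.* Let $(a',a'')$ be the deceiver's attacks in an audit pair. Let $w_k\ge0$ be the average of $(|a'|+B-|a''|)/C$ over the pairs at $x^k$. We have
$$g(x^k,a')\le|a'|/C,\qquad g(x^k,a'')\le b_k+(B-|a''|)/C .$$
So the audit at $x^k$ earns at most $m(b_k+w_k)$. Substituting $z=n+a$ in (2) gives
$$\hat c_k\le c_k^\circ+w_k-2w_k=c_k^\circ-w_k .$$
Consequently, up to and including a default,
$$\sum_{s\le t}g(x^{k(s)},a_s)\ \le\ M_t+t\underline v+Z_t-\sum_{s\le t}w_{k(s)}. \tag{3}$$

*No default.* Here $\beta\ge5m>0$. Add the bounds for the four stages, using (3) with $t=L$. The terms in $M_L$ and $b_k$ cancel against $\beta$, and total earnings are at most
$$c+\alpha(\Pi+H)+Z_L-\sum_k(L_k-m)w_k\ \le\ c+\alpha(\Pi+H)+Z_L. \tag{4}$$

*Default in round $\tau$.* The audit earns at most $4m$. Apply (3) with $t=\tau-1$, where $M_{\tau-1}\le4m$. Round $\tau$ earns at most $1$, and each later round at most $\underline v$. Total earnings are thus at most
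$$\ell v(x^\circ)+(L+F)\underline v+8m+1+Z_{\tau-1}.$$
On $\mathcal E$ we have $Z_{\tau-1}\le Z_L+2m$, so this is at most the right side of (4). Off $\mathcal E$, it exceeds the right side of (4) by at most $8H$.

Take expectations, using $\mathbb EZ_L=0$ and Lemma 4. ∎

**Lemma 6.** *For every balanced plan there is a strategy $\sigma^*$, not depending on the crowd, such that for every crowd*
$$G(\sigma^*)\ge c+\alpha(\bar\Pi(\sigma^*)+H)-O(H^{-2}),$$
$$\bar\Pi(\sigma^*)\ge L\big(pd_1+(1-p)d_2\big)-2m-O(H^{-2}),$$
*where $d_k=d(x^k,\mu(x^k)+a^k)$.*

*Proof.* The deceiver announces $x^1,x^2$ and an integer $L_1\in[m,L-m]$ with $|L_1-pL|\le m$. In each audit pair it first abstains and then puts $B$ attacks on a target of highest utility. In metered round $s$ it plays $a^{k(s)}$. In the settlement, or after a default, it replies truthfully.

The audit at $x^k$ earns exactly $mb_k$, and $\hat c_k=c_k^\circ$. Until a default, $M_t=\Gamma_t-Z_t$, where
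$$\Gamma_t=\sum_{s\le t}(g_{k(s)}-\underline v).$$
This sequence starts at $0$, is first nonincreasing, and is then nondecreasing. Also $|\Gamma_L|=|L_1-pL|\,(g_2-g_1)\le2m$. So $\Gamma_t\le2m$ for all $t$.

On $\mathcal E$ it follows that
$$M_t\le4m\ \text{ for all }t,\qquad M_L\ge-4m, \tag{5}$$
with a slack of $m$ in both bounds. Hence there is no default, and $0\le\beta\le17m+2\alpha H\le F\gamma$. Total earnings then equal the right side of (4). Off $\mathcal E$, they fall short of it by at most $10H$. Taking expectations gives the first claim.

If the schedule were always completed, $\Pi$ would have mean
$$L_1d_1+L_2d_2\ge L(pd_1+(1-p)d_2)-2m .$$
A default changes $\Pi$ by at most $2H$ and occurs only off $\mathcal E$. This gives the second claim. ∎

Take the plan from Lemma 1. For a $\Delta$-best response $\sigma$, Lemmas 5 and 6 give
$$\bar\Pi(\sigma)\ge\bar\Pi(\sigma^*)-(\Delta+O(H^{-2}))/\alpha .$$
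Since $\alpha\ge1/H$, we obtain
$$D(\sigma)\ge H\cdot\mathrm{VAL}_S-2(\ell+4m+F)-2m-\Delta/\alpha-O(1).$$
Substituting $\ell$, $m$ and $F$ completes the proof. ∎

### Proof of Corollary 1

Let $W=\{0\}\cup\{U_i^a(j/H):1\le i\le T,\ 0\le j\le H\}$, and let
$$S=\{x\in X:U_i^a(x_i)\in W\text{ for all }i\}.$$
Then $0\in S$ and $\log|S|=O(T\log(TH))$.

Given $x\in X$, round each $U_i^a(x_i)$ up to the nearest element of $W$. The rounded value equals $U_i^a(x_i')$ for some $x_i'\in[\lfloor Hx_i\rfloor/H,\,x_i]$. This defines $x'\in S$ with $\|x-x'\|_\infty\le1/H$.

The rounding is monotone and fixes $0$, so truthful replies to $x$ remain truthful at $x'$. For every $a\in\mathcal A$ we also have $g(x',a)\ge g(x,a)$ and
$$|d(x,\mu(x)+a)-d(x',\mu(x')+a)|\le(2+\Lambda)/H .$$
Restricting to $S$ thus lowers each benchmark by at most $(2+\Lambda)/H$. Now apply Theorems 1 and 2.

A QR attacker chooses target $i$ with probability $q_i\propto e^{\lambda' U_i^a(x_i)}$, where $|\lambda'|\le\lambda$. Along a direction of unit sup norm, the derivative of $q_i$ is $q_i(h_i-\sum_jq_jh_j)$ for some $h$ with $\|h\|_\infty\le2\lambda$. The $\ell_1$ norm of this derivative is at most $4\lambda$. ∎

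### Proof of Corollary 2

The inequalities in Lemmas 3, 5 and 6 hold for each crowd separately, and $\sigma^*$ depends only on the chosen pair or plan. After seeing $\omega$, let the deceiver use the pair that attains $\mathrm{OPT}_S(\mu_\omega)$, or the balanced plan that attains $\mathrm{VAL}_S(\mu_\omega)$.

The value of a fixed pair or plan is affine in $\mu$. Its conditional mean given $\omega$ is therefore the corresponding benchmark at $\mu_\omega$. Average the inequalities over $(Q,\omega)$ and conclude as before. ∎

### Proof of Theorem 3

For each $x\in S$, fix a distribution over allocations $y\in X\cap\{0,1\}^T$ with mean $x$. Given $x_t$, the allocation $y_t$ is independent of $n_t$.

In (1), replace the attack vector $a$ by a rule $\varphi$ from allocations to $\mathcal A$. The deceiver's utility becomes $\mathbb E\,g(y,\varphi(y))$, and the defender's becomes $d(x,\mu(x))+\mathbb E\,d(y,\varphi(y))$. Constant rules recover (1), so the new program has value at least $\mathrm{VAL}_S$.

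If $U_i^a(y_i)>0$, then $y_i=0$, and so $U_i^d(y_i)=P_i^d\le0$. The proof of Lemma 1 therefore gives an optimal balanced plan for the new program.

Draw the allocations in advance together with the crowd's attacks. In the metered rounds, replace $g(x^{k(s)},\cdot)$ by $g(y_s,\cdot)$. The variables $g(y_s,n_s)$ are independent, lie in $[-1,1]$, and have means $c_{k(s)}$. Hence Lemmas 4 and 5 hold with the same proofs.

In Lemma 6, the deceiver plays $\varphi^{k(s)}(y_s)$. Its partial sums of earnings deviate from their means by more than $m$ with probability at most $2e^{-m^2/(2H)}\le2H^{-3}$. Remove this event from $\mathcal E$. The slack in (5) absorbs the deviation, and the rest of the proof is unchanged. ∎

### Proof of Theorem 4

We work with unnormalized utilities, which are twice the normalized ones. The game is:

| Target | $U_i^a(x_i)$ | $U_i^d(x_i)$ | Crowd's attack probability |
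|---|---|---|---|
| 1 | $1-x_1$ | $-(1-x_1)$ | $1/2$ |
| 2 | $1-x_2$ | $-1+x_2/8$ | $p$ |
| 3 | $(1-x_3)/2$ | $-(1-x_3)/8$ | $1/2-p$ |

The unknown parameter is $p\in[1/8,1/4]$. The game is opposed. The deceiver's minimax utility is $1/2$ and its maximum is $1$, so $\gamma=1/4$.

Let $h_p(x)$ be the defender's expected utility from the crowd, and let $x^*=(1,0,0)$. Since $1-x_1\ge x_2+x_3$, we have $h_p(x^*)-h_p(x)\ge x_2/8$.

At $x^*$, attacking target 3 earns the deceiver $1/2$. The unnormalized value of (1) is therefore at least $V_p=h_p(x^*)-1/8$. In this proof, *regret* means $HV_p$ minus the defender's expected total utility.

**Step 1: the sources of regret.** Let $\xi_t$ be the deceiver's earnings in round $t$ minus $1/2$. Let $\delta_t$ be the defender's utility from the deceiver's action. Let $I_t$ indicate that this action is not an attack on target 3. For $\kappa\in\{1/2,1\}$,
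$$\delta_t+\tfrac18+\kappa\xi_t\le-\tfrac18I_t .$$
Indeed, an attack on target 3 makes the left side $x_{t,3}(1/8-\kappa/2)\le0$. Each of the other three actions makes it at most $1/8-\kappa/2\le-1/8$.

Now use $\max\{\xi/2,\xi\}=\frac34\xi+\frac14|\xi|$, and put $J_t=I_t+|\xi_t|+x_{t,2}$. For every strategy of the deceiver,
$$\text{regret}\ \ge\ \tfrac34\,\mathbb E\sum_t\xi_t+\tfrac18\,\mathbb E\sum_tJ_t. \tag{6}$$

Set $\rho=H^{2/3}/1225\ge1$ and $\varepsilon=1/(64\sqrt\rho)$. Let $p_1=1/4$ and $p_0=1/4-\varepsilon$. Suppose that for each $j\in\{0,1\}$, some best response $\sigma_j$ under $p_j$ gives regret at most $\rho$.

A best response has $\mathbb E\sum_t\xi_t\ge0$. Write $\mathbb P_1$ for the law of play under $(p_1,\sigma_1)$. Then (6) yields two facts:

- $\mathbb E_1\sum_tJ_t\le8\rho$.
- Under $p_0$, no strategy has $\mathbb E\sum_t\xi_t>4\rho/3$, because $\sigma_0$ maximizes this quantity.

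**Step 2: imitation.** Represent both players' randomization by private seeds. Call round $t$ *open* if, given its seed, the history and $x_t$, the strategy $\sigma_1$ would answer a crowd attack on target 2 by attacking target 3. Let $O_t$ indicate that the round is not open.

Under $\mathbb P_1$, a round that is not open has $I_t=1$ with conditional probability at least $1/4$. Hence $\mathbb E_1\sum_tO_t\le32\rho$.

Under $p_0$, let the deceiver run $\sigma_1$ on a virtual history, as follows. If the round is open and the crowd attacks target 3, then with probability $\varepsilon/(1/4+\varepsilon)$ the deceiver *swaps*. It records a crowd attack on 2 and its own attack on 3, but really attacks 2. In all other cases it records the true crowd attack and follows $\sigma_1$.

The defender's observations are the same in the real and virtual histories. The virtual crowd has parameter $p_1$ in open rounds and $p_0$ in the others. Let $\tilde{\mathbb P}$ be the law of the seeds and the virtual history. By the chain rule for relative entropy,
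$$\mathrm{KL}(\mathbb P_1\|\tilde{\mathbb P})=-\tfrac14\ln(1-16\varepsilon^2)\cdot\mathbb E_1\sum_tO_t\le8\varepsilon^2\cdot32\rho=\tfrac1{16}.$$
By Pinsker's inequality, the total variation distance is below $1/4$.

**Step 3: the gain from imitation.** Compute $Y_t=\sum_{s\le t}(J_s+O_s)$ on the virtual history. Since $\mathbb E_1Y_H\le40\rho$, Markov's inequality and Step 2 give $\tilde{\mathbb P}[Y_H\le160\rho]\ge1/2$.

Let $\tau$ be the first round with $Y_t>160\rho$, or $H$ if there is none. The increments of $Y$ are at most $4$, so $Y_\tau\le160\rho+4$. Let the deceiver imitate through round $\tau$ and reply truthfully afterwards.

In a round $t\le\tau$, its real earnings minus $1/2$ are at least $-J_t$. If it swaps, they equal $1/2-x_{t,2}\ge1/2-J_t$. In later rounds they are nonnegative.

Whether round $t$ is open and $t\le\tau$ is determined before the crowd attacks. Each such round has a swap with conditional probability $\varepsilon$. On the event $Y_H\le160\rho$ there are at least $H-160\rho$ such rounds. By the second fact of Step 1,
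$$\frac{4\rho}{3}\ \ge\ \frac{\varepsilon(H-160\rho)}4-160\rho-4 .$$
Using $\rho\ge1$ and $\varepsilon\le1/64$, we get $\varepsilon H/4\le166\rho$. This says $H\le42496\,\rho^{3/2}$, whereas $H=42875\,\rho^{3/2}$ by the choice of $\rho$.

This contradiction shows that under $p_0$ or under $p_1$, every best response gives regret above $\rho$. Dividing by $2$ restores the normalization. ∎

### Proof of Theorem 5

We again use unnormalized utilities. Targets $1,\dots,2K$ have $U_i^a=1-x_i$ and $U_i^d=-1+x_i/8$. Target $0$ has $U_0^a=-(1+x_0)/2$ and $U_0^d=-(1-x_0)/8$. The game is opposed, and $\gamma=1/4$. A truthful attacker always attacks one of the targets $1,\dots,2K$, which gives the defender at most $-7/8$.

Let $y$ be an allocation that covers exactly $K$ of these $2K$ targets. The crowd $Q_y$ attacks target $0$ with probability $\max\{0,1-2\|x-y\|_\infty\}$, and attacks target $1$ otherwise. It is $4$-Lipschitz.

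Playing $y$ gives the defender $-9/8$. Any strategy outside the ball $\mathcal B_y=\{x:\|x-y\|_\infty<1/2\}$ gives at most $-7/4$. Any strategy inside it gives at most $-7/8$.

Run the policy against the crowd that always attacks target $1$. There are $\binom{2K}K\ge2^K$ balls and they are disjoint, so some $\mathcal B_y$ is visited with probability at most $H/2^K\le1/7$. Until the first visit, play under $Q_y$ has the same law, even when attacks are labeled. The visiting probability under $Q_y$ is therefore also at most $1/7$.

The defender's expected total under $Q_y$ is thus at most $-\frac74H+\frac17\cdot\frac78H=-\frac{13}8H$. Its regret is at least $H/2$, which is $H/4$ after normalization. ∎
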